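# Throughput Determines Regret in Capacity-Constrained Online Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In capacity-constrained online learning, a round yields feedback only if it holds one of $C$ tracking slots until its delay expires. Ryabchenko, Attias and Roy (2026) asked how this model is related to queueing theory. We answer the question for adversarial smooth losses whose feedback passes through a GI/GI/$c$/$C$ queue. The minimax regret is governed by one number, the largest throughput $\theta$ that a scheduler can sustain. Suppose that a job can finish before the next one arrives, as always holds for Poisson arrivals. Then the minimax regret is $(1+o(1))\frac{G^2}{2\lambda\theta}\ln T$ for strongly convex losses and $\Theta(GD\sqrt{T/\theta})$ for convex losses. We also obtain the sharp constant for many experts and the optimal order for multi-armed bandits. For the remaining queues, a variant of $\theta$ gives the same results within a factor of two. In the classical loss system, the regret constant is given exactly by Erlang's formula. Our algorithm cancels, in expectation, both the interactions between pending rounds and the bias caused by a full tracking set. It works for every $C\ge1$.

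## 1 Introduction

In online convex optimization (OCO) with delayed feedback, a player must keep acting while earlier gradients are outstanding. Ryabchenko, Attias and Roy (2025, 2026) added a resource limit: a gradient is received only if its round occupies one of $C$ slots throughout its delay.

For worst-case delays with sum $d_{\rm tot}$, they showed that $\ln T+1$ slots give regret $O(\sqrt{T+d_{\rm tot}})$, which further slots cannot improve. In that analysis waiting is expensive and lost feedback is nearly free. They also noted that the tracking set resembles a finite-buffer queue, and left the exact connection open.

This paper establishes the connection. We keep the losses adversarial and send the feedback through a queue with random arrivals and service times. The two costs then change places. The leading term of the regret depends on how much feedback gets through, and waiting enters only through the shortest possible delay. For example, take Poisson arrivals, offered load $\rho$, and a player who can neither foresee delays nor preempt. The minimax regret for strongly convex losses is

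$$
R_T^*=(1+o(1))\,\frac{G^2}{2\lambda}\cdot\frac{\ln T}{1-B(C,\rho)},
\qquad
B(C,\rho)=\frac{\rho^C/C!}{\sum_{j=0}^C\rho^j/j!},
\tag{1}
$$

where $B$ is Erlang's loss formula.

**Contributions.** Like the earlier work, we separate a base learner from a scheduler.

- *Learning with dependent weights* (Section 3). The bound of Ryabchenko et al. (2026) has squared importance weights, products of weights of overlapping rounds, and a penalty for saturation. Our learner, Palm-FTRL, pays only for the squared weights, up to lower-order terms.
- *Regenerative scheduling* (Section 4). We turn any scheduler into one whose weights this learner can use, with an arbitrarily small loss of throughput. We also quantify the value of a waiting room, of preemption and of clairvoyance.
- *Minimax regret* (Section 5). We prove matching lower bounds, summarized in Table 1. For geometric delays, the optimal order for convex losses is reached after polynomially many rounds, and logarithmic capacity can be polynomially worse than large capacity.

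**Remark 1.1 (Scope).** The adversary does not see the queue's random draws, the player knows their laws, and gradients are Lipschitz. Except in Theorem 5.3, the queue is fixed as $T\to\infty$. Remark 5.4 allows some dependence between losses and delays.

| Losses | Ryabchenko et al. (2025, 2026), $C=\Omega(\ln T)$ | This work, any $C\ge1$ |
|---|---|---|
| Convex | $O(GD\sqrt{T(1+\bar d)})$ | $\Theta(GD\sqrt{T/\theta})$ |
| Strongly convex | $O(\frac{G^2}{\lambda}(1+\sigma_{\max})\ln T)$ | $\sim\frac{G^2}{2\lambda\theta}\ln T$ |
| $k$ experts | $O(\sqrt{T(1+\bar d)\ln k})$ | $\sim\sqrt{2T\ln k/\theta}$ for large $k$ |
| $k$ arms | $\widetilde O(\sqrt{Tk(1+\bar d/C)+T\bar d\ln k})$ | $\Theta(\sqrt{kT/\theta})$ |

*Table 1. Regret for i.i.d. delays with mean $\bar d$ that equal zero with positive probability. Here $1/\theta\le\max\{2,4\bar d/C\}$, and $\sigma_{\max}$ is the peak backlog. The earlier bounds also cover worst-case delays and nonsmooth losses.*

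**Related work.** Multiplicative delay costs for adversarial losses go back to Weinberger and Ordentlich (2002); see also Joulani et al. (2013). Delay is a lower-order cost for smooth *stochastic* losses (Agarwal and Duchi, 2011). Shamir and Szlak (2017) reduce its adversarial cost by letting the player permute nearby losses.

Under a capacity constraint, Xiang et al. (2026) improve the bandit bounds, and arXiv:2612.47656 gives one-slot guarantees for experts. Lower bounds that count observations come from label-efficient prediction (Cesa-Bianchi et al., 2005). Ryabchenko et al. (2025) and Xiang et al. (2026) apply them to capacity, and we follow that approach. For $\theta=1$ our sharp constants are classical (Cesa-Bianchi et al., 1997; Takimoto and Warmuth, 2000).

Our learner fills in missing gradients with a hint, as in Flaspohler et al. (2021), but the hint only has to be correct on average. We also use Gaussian smoothing of potentials (Abernethy et al., 2014) and comparison with a lagged iterate under mixing (Duchi et al., 2012).

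## 2 Problem Setting and Notation

Round $t$ takes place at time $\alpha_t$, with $\alpha_1=0$. The gaps $A_t=\alpha_{t+1}-\alpha_t$ are i.i.d. and positive, with mean one. Each round creates a *job* with service requirement $S_t\in(0,\infty)$. The requirements are i.i.d. and independent of the gaps. The offered load is $\rho=\mathbb E S_1$.

The system has $C<\infty$ places and $c\le C$ unit-speed servers. If $c=C$, every admitted job is served at once. If $c<C$, the player decides at each moment which jobs are served, and may leave servers idle.

> **OCO through a queue**
>
> The adversary fixes $f_1,\dots,f_T:\mathcal K\to\mathbb R$ without seeing $(A_t,S_t)_t$. The system starts empty. For $t=1,\dots,T$:
>
> 1. **Predict.** The player chooses $x_t\in\mathcal K$ and incurs $f_t(x_t)$.
> 2. **Admit.** If a place is free, the player may admit job $t$. A job that is not admitted is lost.
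> 3. **Receive feedback.** Each job $s$ that completes service by time $\alpha_{t+1}$ leaves and delivers $(s,\nabla f_s(x_s))$.

In a *preemptive* framework the player may also discard jobs at any time. The value $S_t$ is revealed at time $\alpha_t$ (*clairvoyant*), at time $\alpha_t+S_t$ (*semi-clairvoyant*), or only on completion (*non-clairvoyant*). We fix any one of these six frameworks. The protocol of Ryabchenko et al. (2026) with i.i.d. delays $d_t$ is the case $c=C$, $A_t=1$, $S_t=d_t+1$. We call it the *slotted* model.

Let $\bar R_T(u)=\mathbb E\sum_t(f_t(x_t)-f_t(u))$. The minimax regret $R_T^*$ is the infimum over players of the supremum of $\bar R_T(u)$ over loss sequences and $u\in\mathcal K$.

**Regularity assumptions.** The following holds throughout.

**Assumption 2.1.** Either preemption is allowed or $\mathbb E S_1^6<\infty$.

The domain $\mathcal K\subset\mathbb R^k$ is compact and convex, with Euclidean diameter $D>0$. We consider four classes of losses.

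- *Convex:* $f_t$ is convex, $\|\nabla f_t\|_2\le G$, and $\nabla f_t$ is $L$-Lipschitz on $\mathcal K$.
- *Strongly convex:* $f_t(x)=\frac\lambda2\|x\|_2^2+h_t(x)$, where $h_t$ is in the convex class and $0\in\operatorname{int}\mathcal K$.
- *Experts:* $\mathcal K$ is the simplex and $f_t(x)=\langle g_t,x\rangle$ with $g_t\in[-1,1]^k$.
- *Bandits:* as for experts, with $k\ge2$ and $g_t\in[0,1]^k$. The player draws $I_t\sim x_t$, and the job carries only $g_{t,I_t}$.

### 2.1 Notation for Lag and Throughput

The *minimal lag* is

$$\ell=\min\{j\ge1:\ \mathbb P(S_1\le A_1+\dots+A_j)>0\}.$$

Almost surely, feedback from round $s$ is unavailable before round $s+\ell$. For Poisson arrivals, $\ell=1$ whatever the service law. In the slotted model, $\ell=1+d_{\min}$, where $d_{\min}$ is the smallest possible delay.

A set of rounds is *separated* if its elements differ pairwise by at least $\ell$. Let $N_n$ be the largest size of a separated set of rounds delivered by time $\alpha_{n+1}$. Let $N^*(n)$ be the supremum of $\mathbb E N_n$ over all schedulers in the framework. The *throughput* is

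$$\theta=\lim_{n\to\infty}N^*(n)/n.$$

For $\ell=1$ this is the largest long-run fraction of jobs that can be completed.

**Lemma 2.2.** The limit exists and is positive. For every $\varepsilon>0$, $\mathbb P(N_T>(\theta+\varepsilon)T)\to0$ uniformly over schedulers.

## 3 Online Convex Optimization with Dependent Weights

The base problem has no queue. Feedback is governed by random *marks* $(U_t,V_t)\in\{0,1\}^2$, generated independently of the losses and of the learner's randomization. Rounds with $U_t=1$ supply the data for learning. Rounds with $V_t=1$ are *probes*, which may be rare but return quickly. For some integer $n\ge\ell$ and some $\Lambda\ge1$, we require the following.

- **(M1)** The pair $(U_t,U_t\nabla f_t(x_t))$ is known before round $t+n$. The pair $(V_t,V_t\nabla f_t(x_t))$ is known before round $t+\ell$.
- **(M2)** Both $q_t=\mathbb E U_t$ and $p_t=\mathbb E V_t$ are at least $1/\Lambda$.
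- **(M3)** The set $\{t:U_t=1\}$ is separated.
- **(M4)** Let $|X|,|X'|\le1$, where $X$ depends on the marks up to round $s$ and $X'$ on the marks from round $s+m$ onward. Then $|\operatorname{Cov}(X,X')|\le\Lambda m^{-5}$.

Put $w_t=U_t/q_t$, $v_t=V_t/p_t$ and $Q_T=\sum_{t\le T}1/q_t$.

To see the idea, consider linear losses with gradients $g_t$ and ignore the domain. The undelayed iterate $\tilde x_t=-\eta\sum_{s<t}w_sg_s$ has a weighted regret bound involving only the squares $w_t^2$. The player cannot compute this iterate. Moreover, $w_t$ is correlated with it, since earlier admissions can block round $t$. Both difficulties disappear if

$$\mathbb E x_t=\mathbb E[w_t\tilde x_t]=-\eta\sum_{s<t}\mathbb E[w_sw_t]\,g_s.$$

The middle expression is $\mathbb E[\tilde x_t\mid U_t=1]$, which queueing theory calls a Palm expectation. The player can match it by estimating each recent $g_s$ with $v_sg_s$. This estimate is noisy, but it is used only briefly, and smoothness makes its variance a second-order cost.

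### 3.1 First-Order Feedback: Palm-FTRL

Let $\psi:\mathcal K\to[0,\psi_{\max}]$ be continuous and $1$-strongly convex for a norm $\|\cdot\|$ with dual $\|\cdot\|_\star$. For the strongly convex class take $\psi=\frac12\|\cdot\|_2^2$. For the other classes set $\lambda=0$. With $\xi$ a standard Gaussian vector, define

$$m_t=n+\lceil t^{0.21}\rceil,\qquad \delta_t=t^{0.47},$$

$$\Phi_t(y)=\mathbb E_\xi\max_{x\in\mathcal K}\Big\{\langle y+\delta_t\xi,x\rangle-\frac{\psi(x)}{\eta_t}\Big\},\qquad P_t=\nabla\Phi_t.$$

Write $g_s=\nabla f_s(x_s)$ and $\hat g_s=g_s+\lambda(\tilde x_s-x_s)$. The undelayed iterate is $\tilde x_t=P_t(y_t)$, and Palm-FTRL plays $x_t=P_t(z_t)$, where

$$
\begin{aligned}
y_t&=\lambda\sum_{s<t}x_s-\sum_{s<t}w_s\hat g_s,\\
z_t&=\lambda\sum_{s<t}x_s-\sum_{s\le t-m_t}w_s\hat g_s-\sum_{t-m_t<s<t}\mathbb E[w_sw_t]\,v_sg_s.
\end{aligned}
\tag{2}
$$

The player can compute $z_t$. By (M1), the terms $w_s\hat g_s$ with $s\le t-n$ can be evaluated recursively. By (M3), the last sum involves only rounds $s\le t-\ell$.

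Below, $O(\cdot)$ hides constants that depend on $\mathcal K,\psi,G,L,\lambda$ and polynomially on $n,\Lambda$. They do not depend on $t$, $T$ or the losses.

**Lemma 3.1 (Palm identity).** Use either learning rate of Theorem 3.2, and put $e_t=\eta_tt^{-0.05}+t^{-1.05}$. Let $\phi$ be a fixed function on $\mathcal K$ whose values, gradient and gradient Lipschitz constant are $O(1)$. Then

$$\mathbb E\,\phi(x_t)=\mathbb E[w_t\phi(\tilde x_t)]+O(e_t).$$

**Theorem 3.2.** Assume (M1)–(M4). For smooth convex losses with $\|\nabla f_t\|_\star\le G$, the rate $\eta_t=\sqrt{2\psi_{\max}/Q_T}/G$ gives

$$\bar R_T(u)\le G\sqrt{2\psi_{\max}Q_T}+O(T^{0.45}).$$

For the strongly convex class, if $q_t\to q$, the rate $\eta_t=1/(\lambda t)$ gives

$$\bar R_T(u)\le(1+o(1))\frac{G^2}{2\lambda q}\ln T.$$

Both bounds are uniform over losses and $u\in\mathcal K$.

### 3.2 Bandit Feedback

For bandits, use (2) with $\lambda=0$, replacing both $g_s$ and $\hat g_s$ by the estimate $\hat g_s=g_{s,I_s}\mathbf e_{I_s}/x_{s,I_s}$. Condition (M1) now refers to this estimate. Replace $P_t$ by $P=\nabla\Phi$, where

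$$\Phi(y)=\max_{x\in\mathcal K}\{\langle y,x\rangle-\Psi(x)\},\qquad \Psi(x)=-\sum_i\Big(\frac2\eta\sqrt{x_i}+\gamma\ln x_i\Big).$$

This is the Tsallis regularizer (Audibert and Bubeck, 2009), with a logarithmic barrier added for stability as in Bubeck et al. (2018).

**Theorem 3.3.** Under (M1)–(M4), the choices $\eta=\sqrt{2/Q_T}$ and $\gamma=T^{0.47}$ give $\bar R_T(u)\le(1+o(1))\sqrt{8kQ_T}$.

## 4 Reduction via Regenerative Scheduling

An optimal scheduler may never observe certain rounds, and may never obtain quick feedback. We repair both defects by running it in independent episodes.

> **Algorithm 1** (parameters $\varepsilon\in(0,1/2)$ and $n\ge\ell$)
>
> Each episode starts with an empty system and draws one of three types.
>
> - **Idle**, with probability $\varepsilon$. Reject the current job. The episode lasts one round.
> - **Probe**, with probability $\varepsilon$. Admit and serve the current job $t$, and reject the next $\ell-1$ jobs. If it is delivered before round $t+\ell$, set $U_t=V_t=1$.
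> - **Work**, with probability $1-2\varepsilon$. For $n$ rounds, run a fresh copy of a scheduler with $\mathbb E N_n\ge N^*(n)-1$. Set $U_s=1$ on a largest separated set of the rounds it has delivered.
>
> All other marks are zero. To end the episode, discard any remaining jobs. If preemption is forbidden, serve them instead and reject arrivals until the system is empty.

**Theorem 4.1.** The marks of Algorithm 1 satisfy (M1)–(M4) for some $\Lambda$, and $q_t$ converges to a limit $q$. For any $\theta'<\theta$, the parameters can be chosen so that $q\ge\theta'$.

### 4.1 Concrete Queues

The next three results evaluate $\theta$ by standard queueing arguments.

**Proposition 4.2 (Erlang system).** Suppose that arrivals are Poisson, $c=C$, and the framework is neither preemptive nor clairvoyant. Then $\theta=1-B(C,\rho)$.

**Proposition 4.3 (Waiting rooms).** For Poisson arrivals and every $C\ge c$,

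$$(1-B(c,c))\,\bar\theta\le\theta\le\bar\theta,$$

where $\bar\theta$ is given by the following table.

| Framework | $\bar\theta$ |
|---|---|
| Non-clairvoyant, non-preemptive | $\min\{1,c/\rho\}$ |
| Non-clairvoyant, preemptive | $\sup\{\mathbb P(S_1\le Z):\mathbb E\min(S_1,Z)\le c\}$, over $Z\ge0$ independent of $S_1$ |
| Clairvoyant | $\sup\{\mathbb E\chi(S_1):\mathbb E[S_1\chi(S_1)]\le c\}$, over functions $0\le\chi\le1$ |

We have $B(c,c)\le1/2$ and $B(c,c)=O(c^{-1/2})$. Thus in these frameworks a waiting room of any size improves $\theta$ by at most a factor of two, and the factor tends to one as $c$ grows.

The second row optimizes over the proxy delays $Z$ of Ryabchenko et al. (2025). Its value is at most $c\sup_z\mathbb P(S_1\le z)/\mathbb E\min(S_1,z)$, with equality if a maximizer has $\mathbb E\min(S_1,z)\ge c$. This supremum is the Gittins index of a new job, and also the optimal restart rate of Luby et al. (1993).

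Clairvoyance can be worth an unbounded factor. For exponential service with $\rho/c\to\infty$, the first two rows equal $c/\rho$, while the third is asymptotic to $\sqrt{2c/\rho}$.

**Proposition 4.4 (Slotted model).** If the delays have mean $\bar d$, then $1/\theta\le\max\{2\ell,4\bar d/C\}$. If the framework is neither preemptive nor clairvoyant, then also $1/\theta\ge\max\{\ell,(1+\bar d)/C\}$.

## 5 Minimax Regret for Capacity-Constrained OCO

Set $\kappa=1$ if $\ell=1$ or $C=1$, and $\kappa=2$ otherwise.

**Theorem 5.1 (First-order feedback).** For every queue and framework of Section 2, the following hold as $T\to\infty$.

(a) For strongly convex losses,

$$\frac{1-o(1)}{\kappa}\cdot\frac{G^2\ln T}{2\lambda\theta}\le R_T^*\le(1+o(1))\frac{G^2\ln T}{2\lambda\theta}.$$

(b) For convex losses,

$$\frac{1-o(1)}{12\sqrt\kappa}\,GD\sqrt{T/\theta}\le R_T^*\le(1+o(1))\,GD\sqrt{T/\theta}.$$

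(c) For experts, with $\varepsilon_k=O((\ln k)^{-1/3})$ depending only on $k$,

$$\frac{1-\varepsilon_k-o(1)}{\sqrt\kappa}\sqrt{2T\ln k/\theta}\le R_T^*\le(1+o(1))\sqrt{2T\ln k/\theta}.$$

**Theorem 5.2 (Bandit feedback).** If $\ell=1$, then

$$\big(\tfrac1{16}-o(1)\big)\sqrt{kT/\theta}\le R_T^*\le(\sqrt8+o(1))\sqrt{kT/\theta}.$$

Theorem 5.1(a) and Proposition 4.2 prove (1). In particular, among service laws satisfying Assumption 2.1, the regret constant of the Erlang system depends only on the mean service time.

**Finite horizons.** The limits above may set in late when quick completions are very unlikely. For memoryless delays, polynomially many rounds suffice.

**Theorem 5.3.** Consider the slotted model without clairvoyance, with $\mathbb P(d_t\ge j)=(1-1/\rho)^j$ and $C\le\rho$. There is a threshold $T_0$, polynomial in $\rho$ for fixed $\mathcal K,G,L$, such that for convex losses and all $T\ge T_0$,

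$$\tfrac1{12}GD\sqrt{T\rho/C}\le R_T^*\le3GD\sqrt{T\rho/C}.$$

When $\rho$ is a sufficiently small power of $T$, regret $O(\sqrt T)$ is therefore attainable and requires $\Omega(\rho)$ slots.

**Remark 5.4 (Loss-dependent delays).** In the slotted model, let the adversary choose the losses together with delays in $\{1,\dots,d\}$. Suppose each delay is then independently reset to zero with a known probability $p>0$. A player who treats every nonzero delay as $d$ faces i.i.d. delays with $\ell=1$. For convex losses its regret is at most $(1+o(1))GD\sqrt{T\max\{2,4d/C\}}$, however small $p$ is.

## 6 Discussion and Future Work

For feedback sent through a random queue, minimizing regret is asymptotically the problem of maximizing throughput. Formulas and bounds for throughput therefore become formulas and bounds for adversarial regret.

Several questions remain. We do not know the exact constant when $\kappa=2$, or the weakest moment condition that suffices without preemption. The algorithm uses the laws of the queue to compute $q_t$, $p_t$ and $\mathbb E[w_sw_t]$, and it would be useful to learn these online. Finally, our cancellation relies on smoothness, so nonsmooth losses and one-point bandit convex optimization need a further idea.

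## A Technical Preliminaries

**Fact A.1 (Pitman, 1974).** Consider a renewal process started at time zero, with i.i.d. positive integer gaps $\tau$ such that $\mathbb P(\tau=1)>0$ and $\mathbb E\tau^6<\infty$. The wait from time $j$ to the first renewal at or after $j$ has a law within $O(j^{-5})$, in total variation, of a fixed law. That law gives mass $1/\mathbb E\tau$ to zero.

**Fact A.2 (Sevastyanov, 1957; Wolff, 1982).** Let Poisson arrivals of rate one have i.i.d. holding times of finite mean $\rho$. If each is admitted exactly when one of $C$ servers is free, the long-run fraction rejected is $B(C,\rho)$.

**Fact A.3 (van Trees inequality; Gill and Levit, 1995).** Let $\mu$ have density $\mu_0^{-1}\cos^2(\pi\mu/(2\mu_0))$ on $[-\mu_0,\mu_0]$. In a regular model with Fisher information at most $I$, every estimator satisfies $\mathbb E(\hat\mu-\mu)^2\ge(I+\pi^2/\mu_0^2)^{-1}$.

**Proof of Lemma 2.2.** Fix a scheduler and a window of $n$ rounds. Let $X$ be the largest size of a separated set of rounds that both arrive and are delivered within the window.

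Condition on the scheduler's random bits and on $(A_s,S_s)$ for all earlier rounds. The treatment of new jobs can then be reproduced in an initially empty system: simulate the old jobs, and leave unused the places and servers they would hold. Hence the conditional mean of $X$ is at most $N^*(n)$.

At most $C$ jobs cross a boundary between windows. Thus $N^*(m+n)\le N^*(m)+N^*(n)+C$, and Fekete's lemma gives the limit. Serving one job at a time, and discarding it after $\ell$ rounds if this is allowed, shows that $\theta>0$.

Now choose $n$ with $N^*(n)+C\le(\theta+\varepsilon/2)n$. Cutting time into windows gives $N_T\le\sum_{i\le\lceil T/n\rceil}(X_i+C)$. Subtracting conditional means from the $X_i$ leaves martingale differences bounded by $n$. Chebyshev's inequality finishes the proof. ∎

## B OCO with Dependent Weights: Proofs

For both learning rates, $\eta_t=O(t^{-1/2})$ and $1/\eta_{t+1}=1/\eta_t+\lambda$. The quantities $w_s,v_s,g_s,\hat g_s$ are all $O(1)$ in the first-order setting.

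The map $\Pi(y)=\arg\max_{x\in\mathcal K}\{\langle y,x\rangle-\psi(x)\}$ is $1$-Lipschitz from $\|\cdot\|_\star$ to $\|\cdot\|$, and

$$P_t(y)=\mathbb E\,\Pi(\eta_t(y+\delta_t\xi)),\qquad \nabla P_t(y)=\delta_t^{-1}\,\mathbb E\big[\Pi(\eta_t(y+\delta_t\xi))\,\xi^\top\big].$$

These formulas give three properties.

- **(P1)** $P_t$ takes values in $\mathcal K$ and is $\eta_t$-Lipschitz.
- **(P2)** $\nabla P_t$ is $O(\eta_t/\delta_t)$-Lipschitz.
- **(P3)** If $t/2\le s\le t$ and $\|y\|_\star=O(t)$, then
$$\|P_s(y)-P_t(y)\|\le|\eta_s-\eta_t|\,\|y\|_\star+|\eta_s\delta_s-\eta_t\delta_t|\,\mathbb E\|\xi\|_\star=O(\eta_t(t-s)).$$

By (2), $z_t-y_t=O(m_t)$. Hence $x_t-\tilde x_t=O(m_t\eta_t)$.

**Proof of Lemma 3.1.** Write $m=m_t$ and $r=t-2m$. We may assume $r\ge t/2$, since otherwise $t=O(1)$ and the claim is trivial. Define

$$\bar x=P_t(y_r),\qquad \bar g_s=\nabla f_s(\bar x),\qquad b=\nabla(\phi\circ P_t)(y_r).$$

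These depend only on the marks before round $r$, and $b=O(\eta_t)$.

For $r\le s\le t$, both $y_s$ and $z_s$ are within $O(m)$ of $y_r$. By (P1) and (P3), $x_s$ and $\tilde x_s$ are within $O(m\eta_t)$ of $\bar x$. By smoothness, $g_s$ and $\hat g_s$ are within $O(m\eta_t)$ of $\bar g_s$. Setting $F=2m\lambda\bar x-\sum_{s=r}^{t-m}w_s\bar g_s$, we obtain

$$
\begin{aligned}
y_t-y_r&=F-\sum_{t-m<s<t}w_s\bar g_s+O(m^2\eta_t),\\
z_t-y_r&=F-\sum_{t-m<s<t}\mathbb E[w_sw_t]\,v_s\bar g_s+O(m^2\eta_t).
\end{aligned}
$$

By (P1) and (P2), the gradient of $\phi\circ P_t$ has Lipschitz constant $O(\eta_t^2+\eta_t/\delta_t)=O(\eta_t/\delta_t)$. Expanding at $y_r$ gives

$$
\begin{aligned}
\phi(x_t)-w_t\phi(\tilde x_t)
={}&(1-w_t)\big(\phi(\bar x)+\langle b,F\rangle\big)\\
&+\sum_{t-m<s<t}\langle b,\bar g_s\rangle\big(w_sw_t-\mathbb E[w_sw_t]v_s\big)+O(m^2\eta_t/\delta_t).
\end{aligned}
\tag{3}
$$

In the first term, $1-w_t$ has mean zero. The other factor is $O(1)$ and depends on the marks up to round $t-m$. By (M4), this term has expectation $O(m^{-5})$.

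In each summand, the first factor is $O(\eta_t)$ and depends on the marks before round $r$. The second factor is bounded and depends on the marks after round $r+m$. It has mean zero because $\mathbb E v_s=1$. By (M4), the sum has expectation $O(m\eta_t\cdot m^{-5})=O(m^{-5})$.

Finally, $m^{-5}\le t^{-1.05}$ and $m^2/\delta_t=O(t^{-0.05})$. ∎

**Proof of Theorem 3.2.** We first bound the weighted regret of $\tilde x_t$. Terms containing $\lambda$ occur only in the Euclidean case.

We have $y_{t+1}=y_t-w_t\hat g_t+\lambda x_t$, and $\lambda\langle x_t,x\rangle-\frac\lambda2\|x\|^2\le\frac\lambda2\|x_t\|^2$ for all $x$. Also, $\delta_{t+1}\xi$ is distributed as $\delta_t\xi$ plus an independent centered Gaussian vector with coordinate variance $\delta_{t+1}^2-\delta_t^2\le t^{-0.06}$. Since $\Phi_t$ is $\eta_t$-smooth,

$$
\begin{aligned}
\Phi_{t+1}(y_{t+1})&\le\Phi_t(y_t-w_t\hat g_t)+\tfrac\lambda2\|x_t\|^2+O(e_t)\\
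&\le\Phi_t(y_t)-w_t\langle\hat g_t,\tilde x_t\rangle+\tfrac{\eta_t}2w_t^2\|\hat g_t\|_\star^2+\tfrac\lambda2\|x_t\|^2+O(e_t).
\end{aligned}
$$

Sum over $t$, and use $\Phi_1(0)=O(1)$ and $\Phi_{T+1}(y)\ge\langle y,u\rangle-\psi(u)/\eta_{T+1}$. This yields

$$
\sum_{t\le T}w_t\langle\hat g_t,\tilde x_t-u\rangle\le\frac{\psi(u)}{\eta_1}+\sum_{t\le T}\Big(\tfrac\lambda2\|x_t-u\|^2+\tfrac{\eta_t}2w_t^2\|\hat g_t\|_\star^2+O(e_t)\Big).
\tag{4}
$$

Next let $h_t=f_t-\frac\lambda2\|\cdot\|^2$, so that $\hat g_t=\nabla h_t(x_t)+\lambda\tilde x_t$. Convexity and smoothness give

$$h_t(\tilde x_t)-h_t(u)\le\langle\nabla h_t(x_t),\tilde x_t-u\rangle+O(m_t^2\eta_t^2),$$

and $m_t^2\eta_t^2=O(e_t)$. Put $\phi_t(x)=f_t(x)-f_t(u)+\frac\lambda2\|x-u\|^2$. Since $\phi_t(x)=h_t(x)-h_t(u)+\lambda\langle x,x-u\rangle$, we get

$$\phi_t(\tilde x_t)\le\langle\hat g_t,\tilde x_t-u\rangle+O(e_t).$$

Apply Lemma 3.1 to $\phi_t$ and then use (4). The terms $\frac\lambda2\|x_t-u\|^2$ cancel. Since $w_t^2=w_t/q_t$,

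$$
\bar R_T(u)\le\frac{\psi(u)}{\eta_1}+\sum_{t\le T}\frac{\eta_t\beta_t}{2q_t}+O\Big(\sum_{t\le T}e_t\Big),\qquad \beta_t=\mathbb E\big[w_t\|\hat g_t\|_\star^2\big].
\tag{5}
$$

*Convex losses.* Here $\beta_t\le G^2$ and $\sum_te_t=O(T^{0.45})$. Substituting $\eta_t$ proves the first claim.

*Strongly convex losses.* Here $\sum_te_t=O(1)$. From $\|\hat g_t-\lambda\tilde x_t\|\le G$ we get

$$\beta_t\le G^2+2\lambda\,\mathbb E[w_t\langle\hat g_t,\tilde x_t\rangle]-\lambda^2\,\mathbb E[w_t\|\tilde x_t\|^2].$$

Sum up to any horizon $j$. Bound the middle terms by (4) with $u=0$, and apply Lemma 3.1 with $\phi=\|\cdot\|^2$ to the last terms. The sums of $\lambda^2\mathbb E\|x_t\|^2$ cancel, leaving

$$\sum_{t\le j}\beta_t\le G^2j+O(1+\ln j).$$

Summation by parts gives $\sum_{t\le T}\beta_t/t\le G^2\ln T+O(1)$. Since $\beta_t=O(1)$ and $q_t\to q$, the second claim follows from (5). ∎

**Proof of Theorem 3.3.** Take $T$ large. At $x=P(y)$, let

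$$a_i=\Big(\frac1{2\eta}x_i^{-3/2}+\gamma x_i^{-2}\Big)^{-1}\le\min\{2\eta x_i^{3/2},\ x_i^2/\gamma\}.$$

Differentiating the optimality conditions gives $\nabla P(y)=\operatorname{diag}(a)-aa^\top/\sum_ia_i$.

*Stability.* Since $a_ia_j/\sum_la_l\le\sqrt{a_ia_j}\le x_ix_j/\gamma$, every vector $\Delta$ satisfies

$$|(\nabla P(y)\Delta)_i|\le\frac{2x_i}\gamma\sum_jx_j|\Delta_j|.$$

Suppose $H:=\sum_jP(y)_j|\Delta_j|\le\gamma/8$, and move along the segment from $y$ to $y+\Delta$. As long as no coordinate of $P$ has doubled, each logarithmic derivative has absolute value at most $4H/\gamma<\ln2$. Thus no coordinate doubles, and all stay within a factor $e^{4H/\gamma}$ of their initial values.

We now show by induction that $x_t$ and $\tilde x_t$ agree coordinatewise within a factor of two. Suppose this holds before round $t$. Each step $y_{s+1}-y_s$ with $s<t$ then has $H\le2\Lambda$. So over the preceding $2m_t$ rounds, $\tilde x_s$ varies by a factor $1+O(m_t/\gamma)$.

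It follows that each estimate from these rounds has $\langle\tilde x_t,\hat g_s\rangle\le4$. The displacement $z_t-y_t$ therefore has $H=O(m_t)$. Hence $x_t$ and $\tilde x_t$ agree within a factor $1+O(m_t/\gamma)\le2$, which completes the induction.

*Palm identity.* Take $m,r$ as in Lemma 3.1, and let $\Delta$ be $y_t-y_r$ or $z_t-y_r$. Relative to $y_r$, this displacement has $H=O(m)$. Along the segment, each $a_i$ therefore changes by a factor $1+O(m/\gamma)$. Thus

$$P(y_r+\Delta)=P(y_r)+\nabla P(y_r)\Delta+O(m\eta\|\Delta\|_1/\gamma).$$

Generate the arms from i.i.d. uniform variables independent of the marks. Condition on all marks and on the uniforms before round $r$. Then $\hat g_s$ has mean $g_s$ for $s\ge r$, and $\|\Delta\|_1$ has mean $O(m)$.

So for $\phi(x)=\langle g_t,x-u\rangle$, identity (3) holds in conditional expectation, with $\bar g_s=g_s$ and error $O(m^2\eta/\gamma)$. Applying (M4) as before, with the earlier uniforms fixed, gives

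$$\bar R_T(u)=\mathbb E\sum_tw_t\langle\hat g_t,\tilde x_t-u\rangle+O(T^{0.45}).$$

*Weighted regret.* Mixing $u$ with weight $1/T$ of the uniform distribution changes the regret by at most one. After this change, $\Psi(u)-\min\Psi\le2\sqrt k/\eta+\gamma k\ln(kT)$. Taylor's theorem, stability and the bound on $a_i$ give

$$\Phi(y_{t+1})-\Phi(y_t)+w_t\langle\hat g_t,\tilde x_t\rangle\le(1+o(1))\,\eta\,w_t^2\,x_{t,I_t}^{-1/2}.$$

The right side has mean at most $(1+o(1))\eta\sqrt k/q_t$. Telescoping yields

$$\bar R_T(u)\le2\sqrt k/\eta+(1+o(1))\eta\sqrt k\,Q_T+o(\sqrt T),$$

and substituting $\eta$ proves the claim. ∎

## C Reduction via Regenerative Scheduling: Proofs

**Proof of Theorem 4.1.** Episodes end at stopping times and begin with an empty system, so they are i.i.d. Let $\tau$ be the length of one episode. Then $\mathbb P(\tau=1)\ge\varepsilon$.

With preemption, $\tau\le n$. Without preemption, the work left to finish is at most $W=C\max_{t\le n}S_t$, and the later gaps are independent of that work. Choose $a>0$ with $\mathbb P(A_1\ge a)\ge1/2$. The number of extra rounds is dominated by a sum of $\lceil W/a\rceil$ independent geometric variables of mean two. Assumption 2.1 gives $\mathbb E W^6=O(n)$. In both cases,

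$$\mathbb E\tau^6<\infty,\qquad \mathbb E\tau\le n+O(n^{1/6}),$$

where the constant depends only on the queue.

Condition (M1) holds by construction. A marked round $s$ is delivered during its own episode, so that episode contains round $s+\ell-1$. Marks in different episodes are therefore separated, which gives (M3).

Let $\omega_t$ be the probability that an episode starts at round $t$. Then $\omega_t\ge\varepsilon^{t-1}>0$, and $\omega_t\to1/\mathbb E\tau$ by Fact A.1. Condition (M2) follows from

$$q_t\ge p_t=\varepsilon\,\omega_t\,\mathbb P(S_1\le A_1+\dots+A_\ell).$$

Nonzero marks occur only in the first $n$ rounds of an episode. Summing over these positions gives

$$q_t\to q=\frac{\mathbb E[\text{number of rounds with }U=1\text{ in an episode}]}{\mathbb E\tau}\ge\frac{(1-2\varepsilon)(N^*(n)-1)}{n+O(n^{1/6})}.$$

The last expression tends to $\theta$ as $n\to\infty$ and $\varepsilon\to0$.

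For (M4), fix $n,\varepsilon$ and assume $m\ge4n$; smaller $m$ are absorbed into $\Lambda$. Let $\mathcal G$ be generated by the episodes starting by round $s$, and let $s'$ be the start of the next one. Then $X$ is $\mathcal G$-measurable, and

$$\mathbb P(s'>s+m/2)\le\sum_{j\ge0}\mathbb P(\tau>j+m/2)=O(m^{-5}).$$

The variable $X'$ is determined by the first episode start at or after round $s+m-n$ and by the episodes from then on. If $s'\le s+m/2$, at least $m/4$ rounds separate $s'$ from round $s+m-n$. Fact A.1 then puts $\mathbb E[X'\mid\mathcal G]$ within $O(m^{-5})$ of a constant. This proves (M4). ∎

**Proof of Proposition 4.2.** Admission decisions are independent of the requirement of the arriving job. We may therefore assign requirements from one i.i.d. list in order of admission, using a second list for rejected jobs.

On the same lists and arrivals, compare any scheduler with the greedy one, which admits whenever it can. Suppose greedy makes each of its first $i-1$ admissions no later than the other scheduler. It then finishes each of these jobs no later. When the other scheduler makes its $i$th admission, greedy has either made its own already or has a free place. By induction greedy is optimal, and Fact A.2 gives its throughput. ∎

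**Proof of Proposition 4.3.** *Upper bound.* The expected service available by time $\alpha_{n+1}$ is $cn$.

Without preemption or clairvoyance, admission is independent of the job's requirement. Hence

$$\rho\,\mathbb E[\text{number admitted}]\le cn+C\,\mathbb E\max_{t\le n}S_t=cn+o(n).\tag{6}$$

In the non-clairvoyant preemptive case, let $Z_t$ be the service that job $t$ would receive by time $\alpha_{n+1}$ if its requirement were infinite. Then $Z_t$ is independent of $S_t$. The job consumes $\min(S_t,Z_t)$ and is delivered exactly when $S_t\le Z_t$. Take $Z=Z_t$ for a uniformly random $t\le n$.

In the clairvoyant case, let $\chi(x)$ be the delivery probability of job $t$ given $S_t=x$, averaged over $t\le n$. Then $\mathbb E[S_1\chi(S_1)]\le c$. In all three cases $\theta\le\bar\theta$.

*Lower bound.* Take any feasible rule in the definition of $\bar\theta$: thinning, a timeout $Z$, or admission with probability $\chi(S_t)$. Apply it independently to each job that finds a free server, and reject all other jobs. This is an Erlang system with load at most $c$. Since $B$ increases with the load, the blocked fraction is at most $B(c,c)$. Whether a job is blocked is independent of its own requirement and of its own randomization, which gives the bound. ∎

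**Proof of Proposition 4.4.** Make each multiple of $\ell$ a candidate independently with probability $a=\min\{1,C\ell/(2\bar d)\}$, and admit candidates whenever possible. At any multiple of $\ell$, the expected number of earlier candidates still pending is at most

$$a\sum_{i\ge1}\mathbb P(d_1\ge i\ell)\le a\bar d/\ell\le C/2.$$

By Markov's inequality, a candidate is blocked with probability at most $1/2$. Thus $\theta\ge a/(2\ell)$. The converse follows from $N_n\le\lceil n/\ell\rceil$ and (6). ∎

## D Minimax Regret: Proofs

**Upper bounds in Theorems 5.1 and 5.2.** Combine Theorem 4.1 with Theorems 3.2 and 3.3, noting that $Q_T\sim T/q$. For convex losses use $\psi(x)=\frac12\|x-x_0\|_2^2$ with $x_0\in\mathcal K$, so that $\psi_{\max}\le D^2/2$. For experts use $\psi(x)=\ln k+\sum_ix_i\ln x_i$ and the $\ell_1$ norm, so that $G=1$ and $\psi_{\max}=\ln k$. Let $T\to\infty$ and then $\theta'\to\theta$.

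**Lower bounds in Theorem 5.1.** Split the rounds into consecutive blocks of length $\ell$. All rounds in a block share one random variable $\zeta$. These variables are i.i.d. given a hidden parameter. We use three observations.

1. The action $x_t$ depends only on earlier blocks. Given the parameter, it is independent of the current $\zeta$.
2. The number $\nu_t$ of blocks revealed by the end of round $t$ is at most $\kappa N_t$. If $\kappa=1$, the delivered rounds are already separated. Otherwise, choose one delivered round from each revealed block of the more common parity.
3. The next block to be revealed is determined by earlier observations and by randomness independent of the losses. The revealed values can therefore be read in order from an i.i.d. list.

For each fixed loss sequence, the player acts as a scheduler. Thus $\mathbb E\nu_t\le\kappa N^*(t)$, and Lemma 2.2 applies.

*(a) Strongly convex losses.* Let $\zeta\in\{\pm1\}$ have mean $\mu$, and put $h_t(x)=-G\zeta\langle\mathbf e_1,x\rangle$. Draw $\mu$ as in Fact A.3, with $\mu_0<1$ small enough that $u=(G\mu/\lambda)\mathbf e_1$ always lies in $\mathcal K$. With $\hat\mu_t=\lambda\langle\mathbf e_1,x_t\rangle/G$,

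$$\mathbb E[f_t(x_t)-f_t(u)]=\tfrac\lambda2\,\mathbb E\|x_t-u\|_2^2\ge\frac{G^2}{2\lambda}\,\mathbb E(\hat\mu_t-\mu)^2.$$

The likelihood is proportional to the product of $(1+\mu\zeta)/2$ over revealed blocks. Its score is a stopped sum of centered i.i.d. variables of variance $1/(1-\mu^2)$. The Fisher information at round $t$ is therefore at most $\kappa N^*(t)/(1-\mu_0^2)$. Fact A.3 gives

$$R_T^*\ge\frac{G^2}{2\lambda}\sum_{t\le T}\Big(\frac{\kappa N^*(t)}{1-\mu_0^2}+\frac{\pi^2}{\mu_0^2}\Big)^{-1}\sim(1-\mu_0^2)\frac{G^2\ln T}{2\lambda\kappa\theta}.$$

Now let $\mu_0\to0$.

*(b) Convex losses.* Let $\mathbf e$ be the unit direction of a diameter of $\mathcal K$, and put $f_t(x)=G\zeta\langle\mathbf e,x\rangle$. Take any $M\ge\max\{1,\kappa N^*(T)\}$. Let $\zeta\in\{\pm1\}$ have mean $\mu$ or $-\mu$, where $\mu=1/(4\sqrt M)$.

One revealed block contributes Kullback–Leibler divergence $\mu\ln\frac{1+\mu}{1-\mu}\le\frac83\mu^2$. By the chain rule and Pinsker's inequality, the two transcript laws are within total variation $1/\sqrt{12}$. The range of $\langle\mathbf e,x\rangle$ on $\mathcal K$ has length $D$. Averaging over the two signs gives

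$$R_T^*\ge\frac{GD\mu T}2\Big(1-\frac1{\sqrt{12}}\Big)\ge\frac{GDT}{12\sqrt M}.\tag{7}$$

Take $M\sim\kappa\theta T$.

*(c) Experts.* It suffices to treat large $k$. Put $\varepsilon=(\ln k)^{-1/3}$. Fix $\theta''>\theta$, let $M=\lceil\kappa\theta''T\rceil$, and define $\mu>0$ by $M\mu^2=2(1-2\varepsilon)\ln k$.

Each block has a loss vector $\zeta$ of independent signs. All are fair, except that a uniformly chosen coordinate $J$ has mean $-\mu$. The expected regret against $J$ is $\mu\sum_t(1-\mathbb E x_{t,J})$.

Let $x_t'=x_t$ while at most $M$ blocks have been revealed, and let $x_t'$ be uniform afterwards. By Lemma 2.2, the two sequences agree with probability $1-o(1)$.

Let $\mathbb P_j$ denote the law given $J=j$, and $\mathbb P_0$ the law with all coordinates fair. Let $W_j$ be their likelihood ratio on the first $M$ vectors of the list. Then

$$\mathbb E_jx'_{t,j}\le k^{1-\varepsilon}\,\mathbb E_0x'_{t,j}+\mathbb P_j(W_j>k^{1-\varepsilon}).$$

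Under $\mathbb P_j$, as $T\to\infty$, the mean of $\ln W_j$ tends to $(1-2\varepsilon)\ln k$ and its variance tends to $2(1-2\varepsilon)\ln k$. Averaging over $j$ and applying Chebyshev's inequality gives

$$\mathbb E x_{t,J}\le k^{-\varepsilon}+\frac2{\varepsilon^2\ln k}+o(1)=O(\varepsilon)+o(1),$$

uniformly in $t$. Substitute $\mu$ and let $\theta''\to\theta$. ∎

**Lower bound in Theorem 5.2.** Let the losses be independent Bernoulli variables of mean $1/2$, except that a uniformly chosen arm $J$ has mean $1/2-\mu$. Define $\mathbb P_j$ and $\mathbb P_0$ as above.

Let $n_j$ be the expected number of delivered rounds with arm $j$ under $\mathbb P_0$. Since $\ell=1$, we have $\sum_jn_j\le N^*(T)$. The divergence between the transcript laws under $\mathbb P_0$ and $\mathbb P_j$ is $-\frac{n_j}2\ln(1-4\mu^2)$. For $\mu=\frac14\sqrt{k/(\theta T)}$, Pinsker's and Jensen's inequalities give

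$$\mathbb P(I_t=J)\le\frac1k+(1+o(1))\,\mu\sqrt{\theta T/k}\le\frac34+o(1).$$

The regret is therefore at least $(\frac14-o(1))\mu T$, as claimed. ∎

**Proof of Theorem 5.3.** Given the player's history, each tracked job finishes in the current round with probability $1/\rho$. Thus $N^*(T)\le CT/\rho$, and (7) gives the lower bound for $T\ge\rho$.

For the upper bound, make each round a candidate independently with probability $C/(2\rho)$, and admit candidates whenever possible. As in Proposition 4.4, a candidate is blocked with probability at most $1/2$. Let $n=\lceil\rho\rceil$. For admitted rounds set $U_t=\mathbf 1\{d_t<n\}$ and $V_t=\mathbf 1\{d_t=0\}$, and set all other marks to zero. Then (M1) and (M3) hold, and

$$q_t\ge\frac C{8\rho},\qquad p_t\ge\frac1{4\rho^2}.$$

The number of occupied slots is a Markov chain. Couple two copies by using the same candidates and pairing jobs as far as possible. Admission never increases the difference in occupancy, and each unpaired job leaves with probability $1/\rho$ per round. After $j$ rounds the copies differ with probability at most $Ce^{-j/\rho}$.

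The marks up to round $s$ are determined before round $s+n$. The marks from round $s+m$ onward depend on the earlier history only through the occupancy at that round. For $m\ge n$, the covariance in (M4) is therefore at most $2Ce^{-(m-n)/\rho}$. Hence (M2) and (M4) hold with $\Lambda=O(\rho^6)$.

Theorem 3.2 now gives

$$\bar R_T(u)\le GD\sqrt{8T\rho/C}+\operatorname{poly}(\rho)\,T^{0.45}.$$

This is at most $3GD\sqrt{T\rho/C}$ once $T$ exceeds a polynomial in $\rho$. ∎
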